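# On identification of Boolean control networks with few portions per sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample from an unknown Boolean control network (BCN) is divided into $r$ portions. The portions share an unknown initial state, and each receives its own input sequence. We determine how large $r$ must be when the number $n\ge2$ of state nodes is known and the supply of samples is unlimited. Three main results are proved. (1) A BCN is identifiable for some $r$ if and only if it is O1-observable and every state is reachable from the sampled initial states. (2) In that case $2^n-2$ portions suffice if the possible outcomes are known, and $n$ portions suffice if their probabilities are known. Both numbers are exactly optimal in the worst case, already with one input node and one output node. (3) If the initial state is known to be uniformly distributed, some unobservable networks become identifiable from outcome probabilities, and we characterize them. We also bound the number of portions needed by a given observable network when all initial states occur.

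## 1. Introduction

Boolean networks were introduced by Kauffman [10] as models of gene regulation. Adding inputs and outputs gives a Boolean control network (BCN). The identification problem is to recover its dynamics from input-output data. Since the state is hidden, the answer depends on observability. We use three of the standard notions.

**Definition 1.1.** A BCN is

- *O1-observable* [17] if every two distinct states respond differently to some input sequence;
- *O2-observable* [3] if every state has an input sequence to which it responds differently from all other states;
- *O3-observable* [5] if one input sequence produces pairwise different responses from all states.

Identification with measured states was studied in [4], and more recently in [6]. With hidden states and a single trajectory, criteria based on controllability together with O3-observability or online observability were given in [5] and [16]. Much earlier, Moore [11] showed that a reduced automaton is determined by its behaviours, and that one long experiment identifies it if it is strongly connected and its size is bounded.

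Wang, Feng and Cheng [14] removed controllability by using many samples, each divided into portions. Their main theorem states that an O1-observable BCN is identifiable when all initial states occur. For $n$ state nodes and $m$ input nodes, their algorithm uses

$$(2^m+1)(2^{2n-1}-2^{n-1})$$

portions of each sample, together with a known family of separating input sequences. They ask which unobservable networks can be identified.

Further samples can be collected from a population, but one sample can be divided only so often. We therefore ask how many portions identification requires. The contributions are as follows, for known $n\ge2$.

(1) O1-observability and reachability from the sampled states are necessary and sufficient for identification. Under these conditions, $2^n-2$ portions suffice given all possible outcomes, and $n$ portions suffice given their probabilities (Theorem 3.3). The tests depend only on $n$ and $m$, and the initial distribution is unknown.

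(2) For every $m\ge1$, neither number can be lowered by one (Theorem 3.4). If the network is known in advance to be O1-observable, all initial states occur and $m\ge2$, the first number becomes exactly $2^{n-1}$ (Theorem 3.5).

(3) For a given O1-observable network with all initial states present, the number of portions needed with possible outcomes is determined up to an additive $n$ (Theorem 3.7). With probabilities, a rank test determines the number needed to recover the network and its initial distribution, up to one portion, for almost every distribution (Theorem 3.9).

(4) For a known uniform initial distribution and given outcome probabilities, we characterize all identifiable networks, including the unobservable ones (Theorem 3.10).

With unrestricted $r$, the criterion in (1) is essentially Moore's uniqueness theorem. The new content is the exact dependence on $r$, the networks that attain the bounds, and the criteria in (3) and (4). Several tools come from the study of sparse distributions and mixtures [1, 7, 8, 9, 13, 15], and they are credited where they are used. Using fewer portions requires more samples. Theorem 3.12 gives a finite bound on their number.

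Section 2 fixes the notation and states the problem. Section 3 contains the results, examples, an algorithm and a comparison table. Section 4 concludes.

## 2. Preliminaries

### 2.1. Algebraic form and behaviours

Let $\delta_k^i$ be the $i$th column of $I_k$ and let $\Delta_k=\{\delta_k^1,\dots,\delta_k^k\}$. We write $\delta_k[i_1\cdots i_p]$ for the matrix with columns $\delta_k^{i_1},\dots,\delta_k^{i_p}$. Put $N=2^n$, $M=2^m$, $X=\Delta_N$ and $U=\Delta_M$. Throughout, $n\ge2$, $m\ge0$ and $l\ge1$.

In semi-tensor product form, a BCN $\Sigma=(F,H)$ with $n$ state, $m$ input and $l$ output nodes is

$$x(t+1)=Fu(t)x(t),\qquad y(t)=Hx(t).$$

Any pair of maps $U\times X\to X$ and $X\to\Delta_{2^l}$ defines such a network. Two networks are *equivalent* if a relabelling of the states turns one into the other.

A *word* $w$ is a finite, possibly empty, input sequence, and $x\cdot w$ is the state reached from $x$ under $w$. The *response* $\beta_x(w)$ is the resulting output sequence, starting with $Hx$. The map $\beta_x$ is the *behaviour* of $x$, and $B(\Sigma)$ is the set of all behaviours of $\Sigma$. Thus $\Sigma$ is O1-observable exactly when $|B(\Sigma)|=N$.

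A word *separates* two behaviours if they differ on it. Let $(\partial_u\beta)(w)$ be $\beta(uw)$ with its first entry deleted, so that $\beta_{x\cdot u}=\partial_u\beta_x$. A *copy* of a state is a new state with the same output and the same successors.

For $P\subseteq X$, the network is *set-$P$ controllable* if every state equals $x\cdot w$ for some $x\in P$ and some word $w$. We allow the empty word, so every network is set-$X$ controllable.

**Lemma 2.1** (Moore [11]). *In a system with $k$ states, two distinct behaviours are separated by a word of length at most $k-2$.*

Applied to a disjoint union, this gives the bound $2N-2$ for behaviours of two networks with $N$ states each.

**Lemma 2.2.** *Let $\Sigma$ be O1-observable and set-$P$ controllable. If $\Sigma'$ has $N$ states and $\beta_x\in B(\Sigma')$ for all $x\in P$, then $\Sigma'$ is equivalent to $\Sigma$.*

*Proof.* The set $B(\Sigma')$ is closed under every $\partial_u$, so it contains all $N$ behaviours of $\Sigma$. Matching states with equal behaviours is therefore a bijection. It preserves outputs and commutes with transitions. ∎

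**Lemma 2.3.** *Let $Z$ be a finite nonempty set of behaviours.*

1. *At most $|Z|-1$ words separate all pairs in $Z$.*
2. *Some member of $Z$ is separated from all the others by at most $\lfloor\log_2|Z|\rfloor$ words.*
3. *If $Z\subseteq B(\Sigma)$ and all its members have the same initial output, then $|Z|\le N-1$.*

*Proof.* For part 1, which is the idea of Bondy [2], add words one at a time, each splitting a class of the current partition. For part 2, choose a word that splits the current set and keep a smallest class. Each step at least halves the set. For part 3, if $H$ is constant there is only one behaviour. Otherwise some state has a different output. ∎

### 2.2. Problem statement

A *plant* is a pair $(\Sigma,\pi)$, where $\pi$ is the distribution of the initial state of a sample. Its support is denoted by $P_0$. The induced distribution of the behaviour $\beta_x$ is denoted by $\mu$.

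For $r\ge1$, an *$r$-test* is a tuple of words $W=(w_1,\dots,w_r)$, one for each portion. A sample in state $x$ returns the *record*

$$\beta_x(W)=(\beta_x(w_1),\dots,\beta_x(w_r)).$$

We consider two kinds of data with $r$ portions.

- **Record data:** the set $\{\beta_x(W):x\in P_0\}$, for every $r$-test $W$.
- **Frequency data:** the distribution of $\beta_x(W)$ under $\pi$, for every $r$-test $W$.

Record data formalize the sufficient-data assumption of [14]. Frequency data also count how often each outcome occurs, and they determine record data. Padding tests with empty words shows that data with $r$ portions determine data with fewer portions.

**Definition 2.4.** A *competitor* is any plant $(\Sigma',\pi')$ with the same $n,m,l$. The network $\Sigma$ is *identifiable* from given data if $\Sigma'$ is equivalent to $\Sigma$ for every competitor with the same data.

Competitors need not be observable unless this is stated. Primes denote the objects belonging to a competitor.

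## 3. Identification of BCNs

### 3.1. Identification from frequencies and from records

We first ask when the data determine the behaviours of the sampled states. Let $\kappa$ be the largest number of behaviours of $\Sigma$ with a common initial output. The next lemma is a form of the known support bound for signed measures with vanishing marginals [7, 9].

**Lemma 3.1.** *Let $r\ge\lfloor\log_2\kappa\rfloor+1$. If two plants $(\Sigma,\pi)$ and $(\Sigma',\pi')$ have the same frequency data with $r$ portions, then $\mu=\mu'$.*

*Proof.* Suppose $f=\mu-\mu'\ne0$. Then $f$ takes a positive value. Choose an output $y$ for which the set $Z$ of behaviours with initial output $y$ and $f>0$ is nonempty. Since $Z\subseteq B(\Sigma)$, we have $|Z|\le\kappa$.

By Lemma 2.3, at most $r-1$ words separate some $\beta\in Z$ from the rest of $Z$. Let $E$ consist of the behaviours that have initial output $y$ and agree with $\beta$ on these words. Then $f\le0$ on $E\setminus\{\beta\}$. Equality of the data gives $f(E)=0$, so $f(\gamma)<0$ for some $\gamma\in E$.

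Choose a word $w$ separating $\beta$ from $\gamma$, and put $E'=\{\alpha\in E:\alpha(w)=\gamma(w)\}$. Then $f(E')\le f(\gamma)<0$. But $E'$ is specified by one record of an $r$-test, so $f(E')=0$. This is a contradiction. ∎

Record data carry no weights, and a different argument is needed.

**Lemma 3.2.** *Let $r\ge2$, and let $S,T$ be sets of at most $r+1$ behaviours each. If they have the same set of records on every $r$-test, then $S=T$.*

*Proof.* Suppose, without loss of generality, that $\beta\in S\setminus T$. No $r$ words separate $\beta$ from all members of $T$. Hence $|T|=r+1$, and no single word separates $\beta$ from two members of $T$.

By Lemma 2.3, some $r$-test gives $r+1$ distinct records on $T$. Thus $|S|=r+1$, and there is $\gamma_0\in T\setminus S$. By the same reasoning as above, no word separates $\gamma_0$ from two members of $S$.

Take $\gamma_1\in T\setminus\{\gamma_0\}$, and let $w_i$ separate $\gamma_i$ from $\beta$, for $i=0,1$. Then $\gamma_1(w_0)=\beta(w_0)$. Since $r\ge2$, some $\alpha\in S$ agrees with $\gamma_1$ on both $w_0$ and $w_1$. The word $w_1$ shows that $\alpha\ne\beta$, whereas

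$$\alpha(w_0)=\beta(w_0)\ne\gamma_0(w_0).$$

So $w_0$ separates $\gamma_0$ from two members of $S$, a contradiction. ∎

**Theorem 3.3.** *For a plant $(\Sigma,\pi)$ with $n\ge2$, the following are equivalent.*

- (a) *$\Sigma$ is O1-observable and set-$P_0$ controllable.*
- (b) *$\Sigma$ is identifiable from frequency data with some number of portions.*
- (c) *$\Sigma$ is identifiable from frequency data with $n$ portions.*
- (d) *$\Sigma$ is identifiable from record data with $2^n-2$ portions.*

*In (c), the distribution $\pi$ is determined as well. In (c) and (d), words of length at most $2^{n+1}-2$ suffice.*

*Proof.* Each of (c) and (d) implies (b).

(a)⇒(c). Lemma 2.3 gives $\kappa\le N-1$, so $\lfloor\log_2\kappa\rfloor+1\le n$. By Lemma 3.1, a competitor with the same data has $\mu'=\mu$. Lemma 2.2 gives an equivalence, and this equivalence carries $\pi$ to $\pi'$.

(a)⇒(d). For each output $y$, let $S_y$ and $T_y$ be the sets of behaviours with initial output $y$ of the states in $P_0$ and $P_0'$, respectively. Both have at most $N-1$ members. Every record contains the initial output, so $S_y$ and $T_y$ have the same records. Lemma 3.2 with $r=N-2\ge2$ gives $S_y=T_y$, and Lemma 2.2 applies.

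By Lemma 2.1, both arguments can be carried out using only words of length at most $2N-2$.

(b)⇒(a). Suppose (a) fails. Let $Q$ be the set of behaviours of the states reachable from $P_0$. Then $|Q|<N$. The maps $\partial_u$ and the initial outputs make $Q$ a system in which the state $q$ has behaviour $q$.

If $|Q|\ge2$, then for each $q\in Q$ form $\Sigma_q$ by adding $N-|Q|$ copies of $q$. Give the states the weights $\mu$, sharing $\mu(q)$ equally among $q$ and its copies. All these plants have the same data as $(\Sigma,\pi)$, for every $r$. They are pairwise inequivalent, because $q$ is the only repeated behaviour in $\Sigma_q$.

If $|Q|=1$, all observed outputs are equal. Take two networks with this constant output and uniform initial distribution. Let one fix every state and the other send every state to a single state. They are inequivalent and have the required data.

In both cases some competitor with the same data is inequivalent to $\Sigma$. ∎

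If $P_0=X$, the competitors in the last step also have full support. The main theorem of [14] therefore has a converse even when all initial states are known to occur.

### 3.2. The least number of portions

In the following constructions, $0$ and $1$ denote two output values. The letters $a,b$, and later $c$, denote distinct inputs. Every other input acts as $a$ and is written as $a$.

**Theorem 3.4.** *Let $n\ge2$ and $m,l\ge1$.*

1. *There are two inequivalent O1-observable networks which, under uniform initial distributions, have the same frequency data with $n-1$ portions.*
2. *There is an O1-observable network with $P_0=X$ that is not identifiable from record data with $2^n-3$ portions, even among competitors with full support.*

*Proof.* (1) Put $k=N/2$. For $\theta\in\{0,1\}$, let $\Sigma_\theta$ have the states $s_0,\dots,s_{k-1}$ and the $k$ vectors $v\in\{0,1\}^n$ with $\sum_i v_i\equiv\theta\pmod2$. The output is $1$ at $s_0$ and $0$ elsewhere. The transitions are

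$$v\cdot a=(v_2,\dots,v_n,v_1),\qquad v\cdot b=s_{v_1},\qquad s_j\cdot u=s_{\max(j-1,0)}\quad(u\in U).$$

Under $a^k$, the state $s_j$ first outputs $1$ at time $j$, and a vector never does. The word $a^jb$ reveals $v_{j+1}$, with indices taken modulo $n$. Hence both networks are O1-observable. The same words show that the behaviour of the zero vector of $\Sigma_0$ does not occur in $\Sigma_1$, so the networks are inequivalent.

The response of $v$ to a word without $b$ is constant. Its response to $a^jbw$ depends only on $v_{j+1}$, in the same way in both networks. An $(n-1)$-test thus depends on at most $n-1$ coordinates of $v$. These coordinates are independent and uniform for either parity. The states $s_j$ behave identically in both networks, so the frequency data agree.

(2) Put $k=N-2$. Take the states $s$, $z$ and $e_i$, $i\in\mathbb Z_k$, with output $1$ at $s$ and $0$ elsewhere. All inputs fix $s$. The input $a$ fixes $z$ and sends $e_i$ to $e_{i+1}$. The input $b$ fixes $e_0$ and sends every other state to $s$.

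The word $a^jb$ separates $e_{-j}$ from all other states, and the output separates $z$ from $s$. So the network is O1-observable.

A word without $b$ does not separate $z$ from any $e_i$. A word $a^jbw$ separates $z$ from $e_i$ only if $i=-j$. On every test with $k-1=N-3$ words, some $e_i$ therefore has the same record as $z$.

No other state leads to $z$, so replacing $z$ by a copy of $s$ preserves the record data. The new network is not O1-observable, and hence is not equivalent to the original one. ∎

The competitor in part 2 is unobservable. Knowing in advance that the network is observable roughly halves the number of portions.

**Theorem 3.5.** *Let $n\ge2$, and restrict both the plant and its competitors to O1-observable networks with full support. Then record data with $2^{n-1}$ portions identify every such network. If $m\ge2$, record data with $2^{n-1}-1$ portions do not.*

*Proof.* Let $r=N/2$. Suppose two inequivalent networks have the same data, and put $S=B(\Sigma)$ and $T=B(\Sigma')$. These sets have size $N$ and differ by Lemma 2.2. Choose $\beta\in S\setminus T$ and $\gamma\in T\setminus S$.

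Suppose first that $\beta$ and $\gamma$ have different initial outputs. No $r$ words separate $\beta$ from $T$, so at least $r+1$ members of $T$ share its initial output. Likewise, at least $r+1$ members of $S$ share the initial output of $\gamma$. Some $r$-test separates $r+1$ of the latter pairwise, so $T$ also has at least $r+1$ members with that output. This gives $N\ge2r+2$, which is false.

Suppose next that their initial outputs agree, and let $w$ separate them. At least $r$ members of $T$ agree with $\beta$ on $w$. Otherwise $w$ and $r-1$ further words would separate $\beta$ from $T$. Likewise, at least $r$ members of $S$ agree with $\gamma$ on $w$. Choose $r-1$ words separating $r$ of these pairwise, and add $w$. The resulting test shows that at least $r$ members of $T$ agree with $\gamma$ on $w$. Thus $T$ has $2r=N$ members with one initial output, contrary to Lemma 2.3.

For the lower bound, put $k=N/2-1$. For $\theta\in\{0,1\}$, let $\Sigma_\theta$ have the states $s$, $z$ and $e_{g,i}$, where $g\in\{0,1\}$ and $i\in\mathbb Z_k$. Only $s$ has output $1$, and all inputs fix $s$. The other transitions are as follows.

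- The input $a$ fixes $z$ and sends $e_{g,i}$ to $e_{g,i+1}$.
- The input $b$ fixes $e_{0,0}$ and $e_{1,0}$, and sends all other states to $s$.
- The input $c$ sends $e_{0,i}$ to $e_{0,0}$, sends $e_{1,i}$ to $s$, and sends $z$ to $e_{\theta,0}\cdot c$.

The words $c$ and $a^jb$ show that both networks are O1-observable, and that the behaviour of $z$ in either network is absent from the other. All remaining states behave identically in the two networks.

Consider a $k$-test. If none of its words has the form $a^jcw$, then $z$ has the same record in both networks. Otherwise at most $k-1$ of its words have the form $a^jbw$. Choose $i$ different from $-j$ modulo $k$ for each of them. The record of $z$ in $\Sigma_\theta$ then equals that of $e_{\theta,i}$. So the record data agree. ∎

**Remark 3.6.** Feedback does not improve these lower bounds. Suppose the inputs are chosen from earlier outputs of all the portions. A transcript with words $W$ and responses $Y$ then occurs exactly when it obeys the feedback rule and $\beta_x(W)=Y$. Its possibility and its probability are thus determined by the record data and the frequency data, respectively.

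### 3.3. The number of portions for a given network

In this subsection $\Sigma$ is O1-observable and $P_0=X$. Competitors are arbitrary.

A *source component* is a strongly connected component of the state transition graph that receives no transition from outside. A list of words *isolates* $x$ from a set of states if every state in that set differs from $x$ in its output or in its response to a listed word.

For a source component $C$, let $\tau(C)\ge0$ be the least number of words that isolate some $x\in C$ from $X\setminus C$. Put $\tau=\max_C\tau(C)$.

**Theorem 3.7.** *Let $r_{\rm rec}$ be the least number of portions with which $\Sigma$ is identifiable from record data. Then*

$$\tau\le r_{\rm rec}\le\tau+n.$$

*If $\Sigma$ is O2-observable, then $r_{\rm rec}\le2$.*

*Proof.* Let $1\le r<\tau(C)$. Then $C\ne X$, and on every $r$-test each state of $C$ has the record of some state outside $C$. The set $X\setminus C$ is closed under transitions. Replacing the states of $C$ by copies of one outside state gives an unobservable network with the same data. This proves the lower bound.

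For the upper bound, suppose a list $V$ of at most $r-1$ words isolates $x$ from all other states. A competitor with the same data has a state $x'\in P_0'$ with the same output as $x$ and the same responses on $V$. For every word $w$, the record of $x'$ on $(V,w)$ is also the record of a state of $\Sigma$, and this state must be $x$. Hence $\beta'_{x'}=\beta_x$.

Every state is reachable from a source component. By Lemma 2.2, it therefore suffices to isolate one state in each source component. Under O2-observability, one word does this.

In general, take $\tau(C)$ words that isolate some $x\in C$ from $X\setminus C$. The states that agree with $x$ in output and on these words lie in $C$, and there are at most $N-1$ of them. By Lemma 2.3, at most $n-1$ further words isolate one of them from all other states. ∎

**Example 3.8.** The lac operon model in [14] has $n=m=3$, $H=\delta_8[8\,6\,3\,6\,5\,6\,7\,6]$ and $F=[F_1\cdots F_8]$, where

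$$
\begin{aligned}
F_1=\dots=F_4&=\delta_8[8\,8\,8\,8\,8\,8\,8\,8],& F_5=F_6&=\delta_8[1\,1\,1\,5\,3\,3\,3\,7],\\
F_7&=\delta_8[3\,3\,3\,7\,4\,4\,4\,8],& F_8&=\delta_8[4\,4\,4\,8\,4\,4\,4\,8].
\end{aligned}
$$

It is identified there with 252 portions per sample. The one-letter word $\delta_8^5$ separates all states, so two portions suffice by Theorem 3.7.

One portion does not suffice. The states $\delta_8^2$ and $\delta_8^6$ have equal outputs and no predecessors. Exchanging their successors in $F_5$ therefore preserves the record data with one portion. The new network has $F_5\ne F_6$ and is inequivalent to the original one. Hence $r_{\rm rec}=2$.

For frequency data, a rank condition takes the place of $\tau$. Let the rows of $\mathcal O$ form a basis of the span of the indicator vectors of the sets $\{x:\beta_x(w)=Y\}$. Using the Khatri–Rao product $*$, define

$$\nu=\min\{r\ge1:\operatorname{rank}(\underbrace{\mathcal O*\cdots*\mathcal O}_{r})=N\}.$$

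The rows of this product are the entrywise products of $r$ rows of $\mathcal O$. By O1-observability, the indicator of each state is a product of response indicators, so $\nu$ is finite.

Rank conditions of this kind are familiar for mixture models [1, 8, 13]. The bound $2\nu+1$ below parallels the uniqueness of tensor decompositions in degree above twice the interpolation degree [12].

**Theorem 3.9.** *Let $r_{\rm fr}(\pi)$ be the least number of portions with which frequency data determine the pair $(\Sigma,\pi)$ up to relabelling. For every $\pi$ with full support,*

$$\nu\le r_{\rm fr}(\pi)\le\min\{n,\,2\nu+1\}.$$

*For all such $\pi$ outside a finite union of proper linear subspaces of $\mathbb R^N$, and hence for almost every $\pi$, we have $r_{\rm fr}(\pi)\in\{\nu,\nu+1\}$.*

*Proof.* Say that a function of a behaviour $\beta$ has *order $r$* if it is a linear combination of indicators $\mathbf 1[\beta(W)=Y]$ of $r$-tests. Constants have order one, and orders add under multiplication. Two plants have the same frequency data with $r$ portions exactly when all functions of order $r$ have equal expectations. The restrictions of these functions to $B(\Sigma)$ form the row space of the $r$-fold product of $\mathcal O$.

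If $r<\nu$, some nonzero $f\in\mathbb R^N$ is orthogonal to this row space. For small $\epsilon>0$, the vector $\pi+\epsilon f$ is a different distribution with the same data. An O1-observable network has no nontrivial automorphism, so the two plants are not relabellings of each other. This proves the lower bound. The upper bound $n$ is part of Theorem 3.3.

For each state $x$, choose $\varphi_x$ of order $\nu$ that equals $1$ at $\beta_x$ and $0$ on the rest of $B(\Sigma)$. Put

$$g_{x,w}(\beta)=\mathbf 1[\beta(w)\ne\beta_x(w)].$$

The function $\varphi_xg_{x,w}$ has order $\nu+1$ and vanishes on $B(\Sigma)$.

Suppose a competitor has the same data with $2\nu+1$ portions. Each nonnegative function $\varphi_x^2g_{x,w}$ has expectation zero under $\mu$, and hence under $\mu'$. Thus $\varphi_x$ vanishes on the support of $\mu'$, except possibly at $\beta_x$. It follows that

$$\mu'(\beta_x)=\mathbb E_{\mu'}\varphi_x=\mathbb E_\mu\varphi_x=\pi(x).$$

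These weights sum to one, so $\mu'=\mu$. Lemma 2.2 now gives the bound $2\nu+1$.

For the last claim, regard every behaviour as an evaluation functional on the functions of order $\nu+1$. For a network $\Sigma'$, let $L(\Sigma')$ be the subspace of vectors $v\in\mathbb R^N$ such that $\sum_xv_x\beta_x$ lies in the span of $B(\Sigma')$. If some plant with network $\Sigma'$ has the same data with $\nu+1$ portions, then $\pi\in L(\Sigma')$.

Suppose $L(\Sigma')=\mathbb R^N$. The $N$ functionals in $B(\Sigma)$ are independent and $|B(\Sigma')|\le N$, so the two spans coincide. A function of order $\nu+1$ then vanishes on $B(\Sigma)$ if and only if it vanishes on $B(\Sigma')$. Hence, for each $x$, there is $\gamma\in B(\Sigma')$ with $\varphi_x(\gamma)\ne0$. Also $\varphi_x(\gamma)g_{x,w}(\gamma)=0$ for every $w$, which forces $\gamma=\beta_x$. By Lemma 2.2, $\Sigma'$ is equivalent to $\Sigma$.

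So $L(\Sigma')$ is a proper subspace for each of the finitely many inequivalent networks $\Sigma'$. If $\pi$ avoids these subspaces, the data determine the network, and the expectations of the $\varphi_x$ determine $\pi$. ∎

The index $\nu$ can be computed in time polynomial in the size of $(F,H)$. Indeed, the row space of $\mathcal O$ is the smallest subspace that contains the output indicators and is closed under the maps

$$v\longmapsto\big(\mathbf 1[Hx=y]\,v(x\cdot u)\big)_{x\in X}.$$

One then forms at most $n$ successive products, keeping a basis of $0$–$1$ vectors at each step.

### 3.4. Identification of unobservable networks

Theorem 3.3 shows that an unobservable network is never identifiable without further information. Such information is available if the initial state is known to be uniform, because the frequencies then count the states with each behaviour.

Call a set of all states with the same behaviour a *class*. A *transition into* a class is a pair $(x,u)$ with $x\cdot u$ in that class. The state $x$ may itself belong to the class.

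**Theorem 3.10.** *Restrict the plant and its competitors to uniform initial distributions, and let $r\ge n$. Then $\Sigma$ is identifiable from frequency data with $r$ portions if and only if every class with at least two states has at most one transition into it.*

*Proof.* By Lemma 3.1, a competitor with the same data has the same number of states of each behaviour. After relabelling, $\beta'_x=\beta_x$ for all $x$. Thus $H'=H$, and $F'$ is obtained from $F$ by redirecting transitions within their target classes.

Conversely, every such redirection preserves all behaviours, by induction on the length of a word. It therefore preserves the data. Any equivalence between two of these networks maps each class onto itself.

Suppose a class with at least two states receives at least two transitions. We may direct all of them to one state, or use at least two targets. The number of states in the class that have a predecessor differs between these choices. The resulting networks are inequivalent, so $\Sigma$ is not identifiable.

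Now assume the stated condition, and call a class *large* if it has at least two states. Every transition from a large class ends in a singleton class. Otherwise all states of the first class would enter the same large class under the same input.

Given $F'$, define a permutation $\sigma$ as follows. In each large class that receives a transition, exchange the targets of that transition under $F$ and $F'$. Fix all other states. We claim that

$$\sigma(Fux)=F'u\,\sigma(x).$$

If $x$ forms a singleton class, then $\sigma(x)=x$ and the identity follows from the definition of $\sigma$. If $x$ lies in a large class, both sides equal the unique state with behaviour $\partial_u\beta_x$. Since $\sigma$ also preserves outputs, it is an equivalence. ∎

**Remark 3.11.** The unobservable example in [14] is $F=\delta_4[3\,3\,4\,4]$, $H=\delta_2[1\,1\,2\,1]$. Its only large class, $\{\delta_4^1,\delta_4^2\}$, receives no transition, so Theorem 3.10 applies.

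The extra information is essential. With the same $H$, the inequivalent network $F'=\delta_4[3\,4\,4\,4]$ and the distribution $\pi'=(\frac12,\frac18,\frac14,\frac18)$ reproduce all frequency data of the uniform plant. The argument in [14] supplies this information by assuming that the repeated output sequence is known.

### 3.5. Identification from finitely many samples

Exact frequencies are not needed. We adapt the partial identification method of Wigderson and Yehudayoff [15], keeping the number of portions at $n$.

Let $\mathcal W$ be a finite prefix-closed set of words that separates all states of $\Sigma$. By Lemma 2.1, the words of length at most $N-2$ have this property for every O1-observable network.

Form a table with one row for each state. Its columns are the pairs $(w,j)$ with $w\in\mathcal W\cup U\mathcal W$ and $1\le j\le l$. The entry in row $x$ is the value of the $j$th output node at $x\cdot w$. Let $K$ be the number of columns, and list the $l$ columns of the empty word first.

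The set of rows determines $\Sigma$. The entries on $\mathcal W$ identify a state and its output, and the entries on $u\mathcal W$ identify its successor under $u$.

Suppose the set $R$ of distinct row prefixes on some initial columns is known. For $\rho\in R$ and a set $I$ of these columns, let $C(\rho,I)$ consist of the members of $R$ that agree with $\rho$ on $I$ and on all processed columns of the empty word. Call $I$ *admissible* for $\rho$ if

$$2^{|I|}\,|C(\rho,I)|\le N-1.$$

The empty set is admissible by Lemma 2.3.

**Algorithm 1.** Identify an O1-observable BCN with $n$ portions per sample.

**Input:** $\mathcal W$ and a lower bound $p_0>0$ for all $\pi(x)$. **Output:** $F,H$.

- **Step 1.** Let $R$ consist of the empty prefix.
- **Step 2.** For each $\rho\in R$, choose an admissible $I_\rho$ that minimizes $|C(\rho,I_\rho)|$. Write $C_\rho=C(\rho,I_\rho)$.
- **Step 3.** For each $\rho\in R$ and $b\in\{0,1\}$, use fresh samples to estimate the probability $q(\rho,b)$ that the prefix lies in $C_\rho$ and the next entry is $b$.
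- **Step 4.** Solve $q(\rho,b)=\sum_{\rho'\in C_\rho}p(\rho',b)$ for $p$, using these estimates. Replace $R$ by the extensions $(\rho,b)$ whose estimated weight exceeds $p_0/2$. Stop with failure if there are more than $N$ of them or Step 2 cannot be carried out.
- **Step 5.** Repeat Steps 2–4 until all columns are processed, and read off $F$ and $H$.

**Theorem 3.12.** *Let $\Sigma$ be O1-observable, with $\mathcal W$ and $p_0$ as above. Suppose samples are independent and each measured bit is flipped independently with known probability $\epsilon<1/2$. For $0<\zeta<1$, Algorithm 1 identifies $\Sigma$ with probability at least $1-\zeta$, using at most $n$ portions per sample and at most*

$$2NK\left\lceil\frac{18\cdot2^{n(n+1)}}{p_0^2\,(1-2\epsilon)^{2(n+l)}}\ln\frac{4NK}{\zeta}\right\rceil$$

*samples.*

*Proof.* Assume the current set $R$ is correct. Admissibility gives $|I_\rho|\le n-1$. Step 3 uses one portion for each column of $I_\rho$ and one for the new column. The initial output is read from any of these portions.

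Let $\rho'\in C_\rho\setminus\{\rho\}$, and choose a column on which $\rho'$ and $\rho$ differ. More than half of $C_\rho$ agrees with $\rho$ there. Otherwise, adding this column to $I_\rho$ would give an admissible set with a smaller $C_\rho$. The enlarged set of columns is therefore admissible for $\rho'$, and

$$|C_{\rho'}|<|C_\rho|/2.$$

Hence the system in Step 4 is triangular with unit diagonal.

Suppose every $q(\rho,b)$ is estimated within $\eta$. We claim that if $|C_\rho|<2^j$, the error in $p(\rho,b)$ is at most $2^{j(j+1)/2}\eta$. This is clear for $j=1$. The induction step follows from

$$1+(2^j-2)\,2^{j(j-1)/2}\le2^{j(j+1)/2}.$$

Take $\eta=2^{-n(n+1)/2}p_0/3$. Every true weight is either zero or at least $p_0$, so Step 4 finds the correct extensions.

For a measured bit $\tilde b$, the quantity $(\mathbf 1[\tilde b=b]-\epsilon)/(1-2\epsilon)$ has conditional expectation $1$ if the true bit is $b$, and $0$ otherwise. A product of at most $n+l$ such factors is an unbiased estimator of $q(\rho,b)$. Its absolute value is at most $A=(1-2\epsilon)^{-(n+l)}$.

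By Hoeffding's inequality, the mean of $s$ independent estimators has error greater than $\eta$ with probability at most $2\exp(-s\eta^2/(2A^2))$. There are at most $2NK$ estimates. Taking $s=\lceil2A^2\eta^{-2}\ln(4NK/\zeta)\rceil$ and applying a union bound proves the theorem. ∎

Table 1 compares the results when all initial states occur and $n\ge2$.

**Table 1.** Criteria and numbers of portions.

| Result | Data | Condition | Portions per sample |
|---|---|---|---|
| [14] | records, known separating words | O1-observable (sufficient) | $(2^m+1)(2^{2n-1}-2^{n-1})$ |
| Theorems 3.3, 3.4 | records | O1-observable (necessary and sufficient) | $2^n-2$, optimal for $m\ge1$ |
| Theorem 3.5 | records | known to be O1-observable | $2^{n-1}$, optimal for $m\ge2$ |
| Theorems 3.3, 3.4 | frequencies | O1-observable (necessary and sufficient) | $n$, optimal for $m\ge1$ |
| Theorem 3.7 | records | O2-observable (sufficient) | $2$ |
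| Theorem 3.9 | frequencies, almost every $\pi$, also recovering $\pi$ | O1-observable | $\nu$ or $\nu+1$ |
| Theorem 3.10 | frequencies, $\pi$ known to be uniform | at most one transition into each large class (necessary and sufficient) | $n$ |

## 4. Conclusions

For a known number $n\ge2$ of state nodes, a BCN can be identified from divided samples exactly when it is O1-observable and set-$P_0$ controllable. When there is at least one input node, the worst-case number of portions is exactly $2^n-2$ for record data and exactly $n$ for frequency data. Counting outcomes therefore reduces the required division of each sample exponentially. A known uniform initial distribution also makes some unobservable networks identifiable, namely those described in Theorem 3.10.

Two questions are left open here. The first is whether one can decide efficiently which of the values $\nu$ and $\nu+1$ applies in Theorem 3.9. The second is how many portions are needed when every node depends on a bounded number of other nodes.
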